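\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{remark}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\vone}{\mathbf{1}}
\newcommand{\nmin}{\underline{n}}
\newcommand{\nmax}{\bar{n}}
\DeclareMathOperator{\Tr}{Tr}

\title{Exact recovery for Wasserstein $K$-means \\ from the triangle inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Wasserstein $K$-means groups probability distributions according to their pairwise optimal transport distances. Zhuang, Chen and Yang showed that its semidefinite program (SDP) relaxation exactly recovers well-separated clusters of Gaussian distributions. Their proof combines a dual certificate, a Taylor expansion of the matrix square root and a tail bound for empirical processes. We give an elementary proof, about one page long, that needs none of these tools. The triangle and Cauchy--Schwarz inequalities yield a recovery criterion valid in every metric space, and one Chernoff bound verifies the criterion for Gaussians. The resulting theorem contains the original one and has explicit constants. It makes no assumption on the size of the perturbation or of the smallest cluster beyond the separation condition. For clusters of comparable sizes, it lowers the factor $p^2\log n$ in that condition to $p^2+\log n$, where $p$ is the dimension and $n$ is the number of distributions.
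\end{abstract}

\section{Introduction}
\label{sec:intro}

Many clustering problems concern objects, such as images or histograms, that are best modeled as probability measures. Suppose we are given points $x_1,\dots,x_n$ in a metric space $(\mathcal X,d)$, and that $[n]=\{1,\dots,n\}$ is divided into $K\geq2$ unknown nonempty clusters $G_1^*,\dots,G_K^*$. Write $n_k=|G_k^*|$, $\nmin=\min_k n_k$ and $\nmax=\max_k n_k$. The task is to find the clusters from the pairwise distances. Our main example is the space $\cP_2(\R^p)$ of probability measures with finite second moments, with the $2$-Wasserstein distance
\begin{equation}
\label{eqn:w2}
W_2^2(\mu,\nu)=\inf\big\{\bE\|U-U'\|_2^2 : U\sim\mu,\ U'\sim\nu\big\}.
\end{equation}
The only fact that we use from optimal transport is that $W_2$ is a metric on $\cP_2(\R^p)$ \citep[Theorem 7.3]{Villani2003}.

\medskip\noindent
{\bf Background on the SDP relaxation.} Let $A=(a_{ij})$ with $a_{ij}=d^2(x_i,x_j)$. Distance-based $K$-means minimizes $\sum_k|G_k|^{-1}\sum_{i,j\in G_k}a_{ij}$ over partitions $G_1,\dots,G_K$ of $[n]$. Its relaxation, which goes back to \citet{PengWei2007}, is
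\begin{equation}
\label{eqn:sdp}
\min_{Z\in\R^{n\times n}}\big\{\langle A,Z\rangle : Z=Z^\top,\ Z\succeq0,\ \Tr(Z)=K,\ Z\vone=\vone,\ Z\geq0\big\},
\end{equation}
where $Z\succeq0$ means positive semidefinite (psd) and $Z\geq0$ is entrywise. The true partition is represented by the feasible matrix $Z^*=\sum_k n_k^{-1}\vone_{G_k^*}\vone_{G_k^*}^\top$. By \emph{exact recovery} we mean that $Z^*$ is the unique minimizer of~\eqref{eqn:sdp}. The main theorem of \citet[Theorem 8]{ZCY2022} asserts exact recovery, with high probability, for a random model of Gaussian measures under $d=W_2$.

\medskip\noindent
{\bf Our contributions.} (i) We prove a deterministic criterion for exact recovery in an arbitrary metric space (Lemma~\ref{lem:metric}). It involves only the distances between the centers and the distance from each point to its own center. (ii) We deduce a stronger form of the theorem of \citet{ZCY2022} (Theorem~\ref{thm:main}), and from it their original statement (Corollary~\ref{cor:zcy}). The proofs are given in full in Appendix~\ref{app:proofs}.

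\medskip\noindent
{\bf Existing work.} For Euclidean data, exact recovery has been proved through dual certificates by \citet{Awasthi2015}, \citet{Iguchi2015}, \citet{Li2017} and \citet{ChenYang2021}, and \citet{LingStrohmer2018} treat graph cuts in the same way. Lemma~\ref{lem:metric} can be read as a coarser, metric counterpart of the proximity condition of \citet{Li2017}. The proof of \citet{ZCY2022} adapts the certificate of \citet{ChenYang2021} to the Wasserstein space, and we know of no other proof of their theorem.

Our argument follows a second line of work, which compares $\langle A,Z\rangle$ with $\langle A,Z^*\rangle$ directly \citep{Mixon2016,Bunea2016,GiraudVerzelen2018,ChenYang2019}. From \citet{Bunea2016} and \citet{GiraudVerzelen2018} we take the idea of measuring every error against the mass that $Z$ places between clusters, and in particular of bounding the trace of $(I-Z^*)Z(I-Z^*)$ by that mass. This is Step 1 in the proof of Lemma~\ref{lem:metric}; see \citet[Remark 3]{ChenYang2026} for a related bound on the diagonal of $Z$. The analyses of Bunea et al.\ and of Giraud and Verzelen go on to split a Gram matrix into signal and noise, which requires an inner product. Instead we use the classical substitute for an inner product based at a center $c$ \citep{Schoenberg1935}, namely $\frac12[d^2(x,c)+d^2(y,c)-d^2(x,y)]$. The triangle inequality bounds it by $d(x,c)\,d(y,c)$ in absolute value. Our observation is that this bound is enough, so the curvature of the space never has to be analyzed.

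\section{Distance-based $K$-means in a metric space}
\label{sec:metric}

In this section we state the deterministic criterion. The centers below are arbitrary points and need not be barycenters.

\begin{lem}[\bf Metric criterion for exact recovery]
\label{lem:metric}
Let $c_1,\dots,c_K\in\mathcal X$, let $\Delta=\min_{k\neq l}d(c_k,c_l)$, and put $r_i=d(x_i,c_k)$ for $i\in G_k^*$. Suppose that $\rho\geq0$ satisfies
\begin{equation}
\label{eqn:radius}
r_i\leq\rho\quad\text{for all } i\in[n],\qquad\text{and}\qquad \sum_{i\in G_k^*}r_i^2\leq\nmin\,\rho^2\quad\text{for all } k\in[K].
\end{equation}
If $\Delta>6\rho$, then $Z^*$ is the unique minimizer of~\eqref{eqn:sdp}.
\end{lem}

When the clusters have equal sizes, the first condition in~\eqref{eqn:radius} implies the second. In general the second condition cannot be omitted, because $K$-means may prefer to split a large cluster.

\begin{ex}[\bf Unbalanced clusters]
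On the real line, let the first cluster consist of $N$ points at $-1$ and $N$ points at $1$, with $c_1=0$. Let the second consist of the single point $c_2=\sqrt{2N}$. Then $\max_i r_i=1$, and the smallest $\rho$ satisfying~\eqref{eqn:radius} is $\sqrt{2N}=\Delta$. The true partition costs $4N$. Separating the negative points from the positive ones costs only $2N(\Delta-1)^2/(N+1)<4N$. Thus recovery fails, although $\Delta/\max_i r_i$ can be arbitrarily large. \qed
\end{ex}

\section{Recovery guarantee for Gaussian measures}
\label{sec:gaussian}

We now turn to the model of \citet{ZCY2022}. Fix psd matrices $V^{(1)},\dots,V^{(K)}\in\R^{p\times p}$ and a real number $t$. The data are the measures $x_i=N(0,V_i)$ in $(\cP_2(\R^p),W_2)$, where
\begin{equation}
\label{eqn:model}
V_i=(I+tX_i)V^{(k)}(I+tX_i)\qquad\text{for } i\in G_k^*.
\end{equation}
Here $X_1,\dots,X_n$ are independent symmetric matrices whose entries on and above the diagonal are independent $N(0,1)$ variables. Set
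\[
c_k=N(0,V^{(k)}),\qquad \Delta=\min_{k\neq l}W_2(c_k,c_l),\qquad \cV=\max_k\|V^{(k)}\|_{\rm op}.
\]
Thus $\Delta$ is the smallest Bures distance between two of the matrices $V^{(k)}$.

\begin{thm}[\bf Exact recovery for Gaussian measures]
\label{thm:main}
Under model~\eqref{eqn:model}, suppose that
\begin{equation}
\label{eqn:separation}
\Delta^2>72\,t^2\,\cV\,\Big(\frac{\nmax}{\nmin}\,p^2+8\log n\Big).
\end{equation}
Then, with probability at least $1-2/n$, the matrix $Z^*$ is the unique minimizer of~\eqref{eqn:sdp}.
\end{thm}

\begin{cor}[\bf The theorem of Zhuang, Chen and Yang]
\label{cor:zcy}
Let $m=\min_{k\neq l}\frac{2n_kn_l}{n_k+n_l}$ and $\beta\in(0,1)$. Given any $C_5>0$, put $C_1=36(C_5+4)$ and $C_2=2$. Under model~\eqref{eqn:model}, suppose that
\[
\frac nm\leq C_5\log n\qquad\text{and}\qquad \Delta^2>\frac{C_1t^2}{\min\{(1-\beta)^2,\beta^2\}}\,\cV\,p^2\log n .
\]
Then exact recovery holds with probability at least $1-C_2n^{-1}$.
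\end{cor}

This is Theorem 8 of \citet{ZCY2022} with two of its hypotheses removed. They also assume $\nmin\geq C_3\log^2n$ and $t\leq C_4\sqrt{\log n}/[(p+\log\nmax)\cV^{1/2}T_v^{1/2}]$, where $T_v=\max_k\Tr[(V^{(k)})^{-1}]$. Here the matrices $V^{(k)}$ may be singular, $I+tX_i$ need not be psd, and the constants do not depend on $K$.

\begin{rem}[\bf Comparison with the original proof]
The proof in \citet[Appendix D.3]{ZCY2022} rests on six lemmas, a corollary and a claim. It imports a dual certificate, a Taylor expansion of the matrix square root, a bound on the operator norm of a random matrix, and Adamczak's inequality for suprema of empirical processes. The proof below uses none of these, nor the formula for the Bures distance.

It also accounts for a term that is not estimated there. Step 2 of the original proof discards the form $v^\top Av$ for $v$ orthogonal to the cluster indicators. For the minimization~\eqref{eqn:sdp}, the distance matrix enters the dual slack with a plus sign, and $v^\top Av=-2a_{ij}$ when $v$ is the difference of two coordinate vectors indexed by $i,j\in G_k^*$. An estimate therefore appears to be needed. Inequality~\eqref{eqn:within} below plays this role. \qed
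\end{rem}

\section{Discussion}
\label{sec:discussion}

We have shown that exact recovery for Wasserstein $K$-means, at the separation considered by \citet{ZCY2022}, follows from the metric axioms and a tail bound for the distances $r_i$. Lemma~\ref{lem:metric} applies equally to non-Gaussian measures whenever such a tail bound is available. We do not claim that the dependence on $p$ in~\eqref{eqn:separation} is optimal. The triangle inequality ignores the directions of the perturbations, so the method cannot handle separations smaller than the radius of a cluster. Finding the sharp threshold, as \citet{ChenYang2021} did for Euclidean mixtures, would require finer information on the geometry.

\appendix

\section{Proofs}
\label{app:proofs}

We first deduce the results of Section~\ref{sec:gaussian} from Lemma~\ref{lem:metric}, and then prove the lemma.

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:zcy} in Section~\ref{sec:gaussian}}

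\emph{Proof of Theorem~\ref{thm:main}.} Fix $i\in G_k^*$ and the value of $X_i$. If $U\sim N(0,V^{(k)})$, then $U+tX_iU\sim N(0,V_i)$. Using this coupling in~\eqref{eqn:w2} gives
\[
r_i^2=W_2^2(x_i,c_k)\leq t^2\Tr(X_iV^{(k)}X_i)\leq t^2\,\cV\,\|X_i\|_F^2 .
\]
For $g\sim N(0,1)$ and $0\leq s\leq1/4$ we have $\bE e^{sg^2}=(1-2s)^{-1/2}\leq e^{2s}$. Taking $s=1/8$ for the diagonal entries of $X_i$ and $s=1/4$ for the entries above the diagonal, we get $\bE\exp(\|X_i\|_F^2/8)\leq e^{p^2/4}$. By independence and Markov's inequality, for each $S\subset[n]$,
\[
\bP\Big(\sum_{i\in S}\|X_i\|_F^2>2|S|p^2+16\log n\Big)\leq n^{-2}.
\]
Apply this to the $n$ singletons and the $K$ clusters. Outside an event of probability at most $(n+K)/n^2\leq2/n$, both conditions in~\eqref{eqn:radius} then hold with
\[
\rho^2=t^2\,\cV\,\big(2p^2\,\nmax/\nmin+16\log n\big).
\]
Condition~\eqref{eqn:separation} says that $\Delta>6\rho$, so Lemma~\ref{lem:metric} applies. \qed

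\medskip\noindent
\emph{Proof of Corollary~\ref{cor:zcy}.} Since $m\leq2\nmin$, we have $\nmax/\nmin\leq2n/m\leq2C_5\log n$. The right side of~\eqref{eqn:separation} is therefore at most $72(2C_5+8)\,t^2\cV p^2\log n=4C_1t^2\cV p^2\log n$. As $\min\{(1-\beta)^2,\beta^2\}\leq1/4$, condition~\eqref{eqn:separation} holds. \qed

\subsection{Proof of Lemma~\ref{lem:metric} in Section~\ref{sec:metric}}

Let $Z$ be feasible for~\eqref{eqn:sdp} and put $D=Z-Z^*$, so that $\Tr(D)=0$ and $D\vone=0$. We must show that $\langle A,D\rangle\leq0$ forces $D=0$. Record the mass that $Z$ places between clusters by
\[
e_i=\sum_{j\notin G_k^*}Z_{ij}\geq0\quad\text{for } i\in G_k^*,\qquad \varepsilon=\sum_{i=1}^ne_i .
\]

\noindent
\emph{Step 1} ({\bf Center the diagonal blocks}). Let $Y$ be the block diagonal matrix with blocks $Q_kZ_{G_k^*G_k^*}Q_k$, where $Q_k=I-\vone\vone^\top/n_k$. Each block of $Y$ is psd and has zero row and column sums. It is obtained from $Z_{G_k^*G_k^*}$ by subtracting the row and column means and adding back the overall mean. Row $i$ and column $i$ of $Z_{G_k^*G_k^*}$ have mean $(1-e_i)/n_k$, so the overall mean is at most $1/n_k$. Hence, for $i,j\in G_k^*$,
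\begin{equation}
\label{eqn:center}
Y_{ij}\leq Z_{ij}-\frac{1-e_i}{n_k}-\frac{1-e_j}{n_k}+\frac1{n_k}=D_{ij}+\frac{e_i+e_j}{n_k}.
\end{equation}
Taking $j=i$ and summing over $i\in[n]$ gives $\Tr(Y)\leq2\varepsilon/\nmin$.

\medskip\noindent
\emph{Step 2} ({\bf Use the triangle inequality}). For $i,j\in G_k^*$, squaring $|r_i-r_j|\leq d(x_i,x_j)\leq r_i+r_j$ gives $|a_{ij}-r_i^2-r_j^2|\leq2r_ir_j$. Also $|Y_{ij}|\leq\sqrt{Y_{ii}Y_{jj}}$, because $Y$ is psd. Thus
\begin{equation}
\label{eqn:within}
\sum_{i,j\in G_k^*}a_{ij}Y_{ij}=\sum_{i,j\in G_k^*}(a_{ij}-r_i^2-r_j^2)\,Y_{ij}\geq-2\Big(\sum_{i\in G_k^*}r_i\sqrt{Y_{ii}}\Big)^2\geq-2\nmin\rho^2\sum_{i\in G_k^*}Y_{ii}.
\end{equation}
The equality uses the zero row and column sums, and the last step uses Cauchy--Schwarz and~\eqref{eqn:radius}. Summing over $k$ gives $\langle A,Y\rangle\geq-2\nmin\rho^2\Tr(Y)\geq-4\rho^2\varepsilon$.

\medskip\noindent
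\emph{Step 3} ({\bf Compare the costs}). Between clusters, $a_{ij}\geq(\Delta-2\rho)^2$, and the entries $D_{ij}=Z_{ij}\geq0$ sum to $\varepsilon$. Within a cluster, $0\leq a_{ij}\leq4\rho^2$, and~\eqref{eqn:center} bounds $D_{ij}$ from below. Therefore
\[
\langle A,D\rangle\geq(\Delta-2\rho)^2\varepsilon+\langle A,Y\rangle-4\rho^2\sum_{k=1}^K\sum_{i,j\in G_k^*}\frac{e_i+e_j}{n_k}\geq\big[(\Delta-2\rho)^2-12\rho^2\big]\,\varepsilon,
\]
since the double sum equals $2\varepsilon$. The bracket is positive because $\Delta>6\rho$. So $\langle A,D\rangle\leq0$ forces $\varepsilon=0$. Then the psd matrix $Y$ has zero trace and vanishes, and~\eqref{eqn:center} shows that $D\geq0$ within clusters as well as between them. Since $D\vone=0$, we conclude that $D=0$. \qed

\end{document}
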